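\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Proof of the Spherical Gauss-Laguerre Sampling Theorem\\ and Its $\mathcal O(B^4)$ Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical Gauss-Laguerre (SGL) functions form an orthonormal basis of $L^2(\mathbb R^3,\ee^{-|x|^2}\mathrm dx)$. Prestin and W\"ulker showed that a positive quadrature rule with $8B^3$ nodes gives the coefficients of every function with bandlimit $B$. They also showed that, given the nodes and weights, samples and coefficients can be converted into each other in $\mathcal O(B^4)$ exact arithmetic operations. We prove both statements by one elementary argument, on the same grid and for every $B$. The SGL expansion is written as three nested sums, and each sum is inverted by a one-dimensional orthogonality relation. We prove all the quadrature rules involved. No sampling theorem on the sphere and no fast subtransform is needed, and the spherical weights are positive because they are sums of squares.
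\end{abstract}

\section{Introduction}

Generalized fast Fourier transforms (FFTs) usually rest on two results: a sampling theorem that turns Fourier integrals into finite sums, and an algorithm that evaluates these sums quickly. Examples are the transforms on the sphere by \citet{DH} and \citet{HRKM}, and the Fourier-Laguerre transform of \citet{LM}. \citet{PW} carried out this program in the Hilbert space $H=L^2(\mathbb R^3,\ee^{-|x|^2}\mathrm dx)$, whose inner product in spherical coordinates is
\[
\langle f,g\rangle_H=\int_0^\infty\!\!\int_0^\pi\!\!\int_0^{2\pi} f\,\overline g\,\dd\varphi\,\sin\vartheta\dd\vartheta\;r^2\ee^{-r^2}\dd r .
\]
They used the following functions of \citet{RK}.

\begin{definition}[SGL basis functions]
For integers $|m|\le l<n$, let
\[
H_{nlm}(r,\vartheta,\varphi):=\rho_{nl}(r)\,Y_{lm}(\vartheta,\varphi),\qquad
\rho_{nl}(r):=\sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\;r^l\,L_{n-l-1}^{(l+1/2)}(r^2),
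\]
where $Y_{lm}$ is a spherical harmonic and $L_k^{(\alpha)}$ is a generalized Laguerre polynomial. A function $f\in H$ has \emph{bandlimit} $B\in\mathbb N$ if its coefficients $\hat f_{nlm}:=\langle f,H_{nlm}\rangle_H$ vanish for $n>B$.
\end{definition}

The main result of Prestin and W\"ulker is a sampling theorem for such functions (their Theorem~3.4), together with forward and inverse transforms of complexity $\mathcal O(B^4)$. For the theorem, they combine the Driscoll-Healy sampling theorem with Gaussian quadrature, and prove that the spherical weights are positive by estimating an oscillatory integral in four cases. For the transforms, they combine a fast spherical transform, built from FFTs and fast cosine transforms, with the Clenshaw algorithm.

In this paper, we obtain the theorem and both transforms together from the six formulas \eqref{eq:synthesis} and \eqref{eq:analysis} below. Three of them spell out the SGL expansion and are the inverse transform. The other three undo them and are the forward transform, whose composition is the sampling theorem. We quote only textbook properties of spherical harmonics and Laguerre polynomials.

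The individual tools are classical. Treating the two angles in turn is an old method of spherical harmonic analysis (see \citep{Sneeuw} for its history and \citep[Lemmas 1, 3, 5]{Khalid} for a recent use). Evaluating a separable sum one index at a time is the sum factorization of \citet{Orszag}. The polar rule is the first rule of \citet{Fejer}, who proved its positivity. Our contribution is the short, complete derivation of the SGL result from these elementary means.

Section~\ref{sec:basis} lists the facts about the basis that we use. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:discussion} compares it with other routes.

\section{Spherical Gauss-Laguerre (SGL) basis functions}\label{sec:basis}

We write $Y_{lm}(\vartheta,\varphi)=\Theta_{lm}(\vartheta)\,\Phi_m(\varphi)$, where
\[
\Theta_{lm}(\vartheta):=\sqrt{\frac{2l+1}{2}\,\frac{(l-m)!}{(l+m)!}}\;P_{lm}(\cos\vartheta),\qquad
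\Phi_m(\varphi):=\frac{\ee^{\ii m\varphi}}{\sqrt{2\pi}},
\]
and
\[
P_{lm}(t):=\frac{(-1)^m}{2^l\,l!}\,(1-t^2)^{m/2}\,\frac{\mathrm d^{l+m}}{\mathrm dt^{l+m}}(t^2-1)^l .
\]
One has $\Theta_{l,-m}=(-1)^m\Theta_{lm}$. The definitions therefore show that $\Theta_{lm}\Theta_{l'm}$ is a polynomial of degree $l+l'$ in $\cos\vartheta$, and that $\rho_{nl}$ is a polynomial of degree $2n-l-2$ in $r$.

The $Y_{lm}$ are an orthonormal basis of $L^2(\mathbb S^2)$ \citep{DX}. For $\alpha>-1$, the $L_k^{(\alpha)}$, $k\ge0$, are an orthogonal basis of $L^2((0,\infty),t^\alpha\ee^{-t}\mathrm dt)$ with squared norms $\Gamma(k+\alpha+1)/k!$ \citep[Sects.~5.1 and 5.7]{Szego}. With $t=r^2$, these two facts give
\begin{equation}\label{eq:ortho}
\int_0^\infty\rho_{nl}\,\rho_{n'l}\,r^2\ee^{-r^2}\dd r=\delta_{nn'},\qquad
\int_0^\pi\Theta_{lm}\,\Theta_{l'm}\sin\vartheta\dd\vartheta=\delta_{ll'},
\end{equation}
and show that the $H_{nlm}$ are orthonormal.

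They also give completeness. Suppose $g\in H$ is orthogonal to all $H_{nlm}$. Then the function $t^{-l/2}\langle g(\sqrt t,\cdot,\cdot),Y_{lm}\rangle_{\mathbb S^2}$ lies in $L^2(t^{l+1/2}\ee^{-t}\mathrm dt)$ and is orthogonal to all $L_k^{(l+1/2)}$. It thus vanishes for all $l,m$, and so $g=0$. Hence a function with bandlimit $B$ equals $\sum_{|m|\le l<n\le B}\hat f_{nlm}H_{nlm}$ almost everywhere. Its samples are understood as values of this finite sum.

\section{Fast Fourier transforms for SGL basis functions}\label{sec:main}

Fix $B\in\mathbb N$. In this section, the indices $i,j,k$ run from $0$ to $2B-1$.

\subsection{SGL sampling theorem}

We need one quadrature rule per coordinate. The angles and polar weights of \citet{PW} are
\[
\vartheta_j:=\frac{(2j+1)\pi}{4B},\qquad \varphi_k:=\frac{k\pi}{B},\qquad
b_j:=\frac2B\,\sin\vartheta_j\sum_{l=0}^{B-1}\frac{\sin((2l+1)\vartheta_j)}{2l+1}.
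\]
Both angular rules come from the geometric sum: if $\psi$ runs through $N$ equally spaced points of the circle $\mathbb R/2\pi\mathbb Z$, then
\begin{equation}\label{eq:geometric}
\sum_\psi\ee^{\ii q\psi}=0\qquad\text{for all integers $q$ with }0<|q|<N .
\end{equation}

\begin{lemma}[Polar rule]\label{lem:polar}
The weights $b_j$ are positive, and every polynomial $p$ of degree at most $2B-2$ satisfies
\[
\sum_j b_j\,p(\cos\vartheta_j)=\int_0^\pi p(\cos\vartheta)\sin\vartheta\dd\vartheta .
\]
\end{lemma}

\begin{proof}
Insert $\sin\vartheta\,\sin((2l+1)\vartheta)=\sin^2((l+1)\vartheta)-\sin^2(l\vartheta)$ into the definition of $b_j$ and collect terms:
\begin{equation}\label{eq:squares}
\frac B2\,b_j=\sum_{l=1}^{B-1}\Bigl(\frac1{2l-1}-\frac1{2l+1}\Bigr)\sin^2(l\vartheta_j)+\frac{\sin^2(B\vartheta_j)}{2B-1}.
\end{equation}
This is positive, since $\sin^2(B\vartheta_j)=1/2$.

The $4B$ points $\pm\vartheta_j$ are equally spaced on the circle. By \eqref{eq:geometric}, for integers $1\le s,t<2B$,
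\[
\sum_j\sin(s\vartheta_j)\sin(t\vartheta_j)=\frac12\sum_j\bigl\{\cos((s-t)\vartheta_j)-\cos((s+t)\vartheta_j)\bigr\}=B\,\delta_{st}.
\]
Therefore
\[
\sum_j\frac{b_j}{\sin\vartheta_j}\,\sin(s\vartheta_j)=\sum_{l=0}^{B-1}\frac{2\,\delta_{s,2l+1}}{2l+1}=\frac{1-(-1)^s}{s}=\int_0^\pi\sin(s\vartheta)\dd\vartheta .
\]
The function $p(\cos\vartheta)\sin\vartheta$ is an odd trigonometric polynomial of degree less than $2B$, hence a linear combination of these $\sin(s\vartheta)$. The claim follows.
\end{proof}

The radial rule is the half-range Gauss-Hermite rule of order $2B$. Let $Q$ be the monic real polynomial of degree $2B$ that is orthogonal to all polynomials of lower degree for the weight $\ee^{-r^2}$ on $(0,\infty)$. We include the usual proof of Gaussian quadrature (cf.\ \citep[Sects.~3.3 and 3.4]{Szego}).

\begin{lemma}[Radial rule]\label{lem:radial}
The polynomial $Q$ has $2B$ distinct positive roots $r_i$. Let $\lambda_i$ be the Lagrange basis polynomials for these nodes, and set $a_i:=\int_0^\infty\lambda_i(r)\,\ee^{-r^2}\dd r$. Then $a_i>0$, and every polynomial $p$ of degree less than $4B$ satisfies
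\[
\sum_i a_i\,p(r_i)=\int_0^\infty p(r)\,\ee^{-r^2}\dd r .
\]
\end{lemma}

\begin{proof}
Let $u$ be the product of the factors $r-z$ over the points $z>0$ at which $Q$ changes sign. Then $uQ$ does not change sign on $(0,\infty)$, so $u$ is not orthogonal to $Q$, and $\deg u=2B$. Division by $Q$ gives $p=vQ+\sum_ip(r_i)\lambda_i$ with $\deg v<2B$. The term $vQ$ has weighted integral zero, which proves the formula. Taking $p=\lambda_i^2$ shows that $a_i>0$.
\end{proof}

For indices within the bandlimit, each of the three factors of $H_{nlm}$ now satisfies a discrete orthogonality relation:
\begin{subequations}\label{eq:discrete}
\begin{align}
\sum_i a_i\,r_i^2\,\rho_{nl}(r_i)\,\rho_{n'l}(r_i)&=\delta_{nn'},\label{eq:d1}\\
\sum_j b_j\,\Theta_{lm}(\vartheta_j)\,\Theta_{l'm}(\vartheta_j)&=\delta_{ll'},\label{eq:d2}\\
\sum_k\frac\pi B\,\overline{\Phi_m(\varphi_k)}\,\Phi_{m'}(\varphi_k)&=\delta_{mm'}.\label{eq:d3}
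\end{align}
\end{subequations}
The first two follow from \eqref{eq:ortho} by Lemmas~\ref{lem:radial} and~\ref{lem:polar}, because the polynomials have degrees at most $4B-2$ and $2B-2$, respectively. The third follows from \eqref{eq:geometric}, because $|m-m'|<2B$.

Let $f$ have bandlimit $B$. We sum its expansion over $n$, then over $l$, then over $m$:
\begin{subequations}\label{eq:synthesis}
\begin{align}
f_{lm}(r)&:=\sum_{n=l+1}^{B}\hat f_{nlm}\,\rho_{nl}(r),\label{eq:s1}\\
f_m(r,\vartheta)&:=\sum_{l=|m|}^{B-1}f_{lm}(r)\,\Theta_{lm}(\vartheta),\label{eq:s2}\\
f(r,\vartheta,\varphi)&\phantom{:}=\sum_{|m|<B}f_m(r,\vartheta)\,\Phi_m(\varphi).\label{eq:s3}
\end{align}
\end{subequations}
Each line is an expansion in the orthonormal system from the corresponding line of \eqref{eq:discrete}. Its coefficients are thus the discrete inner products
\begin{subequations}\label{eq:analysis}
\begin{align}
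\hat f_{nlm}&=\sum_i a_i\,r_i^2\,f_{lm}(r_i)\,\rho_{nl}(r_i),\label{eq:a1}\\
f_{lm}(r)&=\sum_j b_j\,f_m(r,\vartheta_j)\,\Theta_{lm}(\vartheta_j),\label{eq:a2}\\
f_m(r,\vartheta)&=\sum_k\frac\pi B\,f(r,\vartheta,\varphi_k)\,\overline{\Phi_m(\varphi_k)}.\label{eq:a3}
\end{align}
\end{subequations}
Substituting \eqref{eq:a3} into \eqref{eq:a2}, and the result into \eqref{eq:a1}, proves the following.

\begin{theorem}[SGL sampling theorem]\label{thm:sampling}
Let $B\in\mathbb N$, and let $f$ have bandlimit $B$. Then
\[
\hat f_{nlm}=\frac\pi B\sum_{i,j,k=0}^{2B-1}a_i\,r_i^2\,b_j\,f(r_i,\vartheta_j,\varphi_k)\,\overline{H_{nlm}(r_i,\vartheta_j,\varphi_k)},\qquad|m|\le l<n\le B,
\]
and all $r_i$, $a_i$ and $b_j$ are positive.
\end{theorem}

\begin{remark}
The azimuthal step $\pi/B$ is missing from the weights printed in the arXiv version of \citep[Theorems 3.1 and 3.4]{PW}, so their $b_j$ should be read as $\pi b_j/B$. Indeed, $\sum_jb_j=2$ by Lemma~\ref{lem:polar}, so the printed weights would give the unit sphere the area $4B$ instead of $4\pi$. Apart from this normalization, the two statements are the same.
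\end{remark}

\subsection{Fast SGL Fourier transforms}

The formulas just derived are already the fast transforms.

\begin{algo}[Forward transform]\label{alg:forward}
Given the samples $f(r_i,\vartheta_j,\varphi_k)$, compute all $f_m(r_i,\vartheta_j)$ by \eqref{eq:a3}, then all $f_{lm}(r_i)$ by \eqref{eq:a2}, then all $\hat f_{nlm}$ by \eqref{eq:a1}.
\end{algo}

\begin{algo}[Inverse transform]\label{alg:inverse}
Given the coefficients $\hat f_{nlm}$, compute all $f_{lm}(r_i)$ by \eqref{eq:s1}, then all $f_m(r_i,\vartheta_j)$ by \eqref{eq:s2}, then all $f(r_i,\vartheta_j,\varphi_k)$ by \eqref{eq:s3}.
\end{algo}

Like \citet{PW}, we work in exact arithmetic and take the nodes and weights as given, the angles in the form $\cos\vartheta_j$ and $\ee^{\ii\varphi_k}$.

\begin{theorem}[Fast transforms]\label{thm:fast}
For every $B\in\mathbb N$, Algorithms~\ref{alg:forward} and~\ref{alg:inverse} are exact for functions with bandlimit $B$. Each uses at most $22B^4$ complex multiply-add operations and $\mathcal O(B^3)$ storage, after a setup of $\mathcal O(B^3)$ arithmetic operations and square roots from the given nodes and weights.
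\end{theorem}

\begin{proof}
Exactness is \eqref{eq:synthesis} and \eqref{eq:analysis}. In the setup, we tabulate the $\mathcal O(B^3)$ values $\rho_{nl}(r_i)$, $\Theta_{lm}(\vartheta_j)$ and $\Phi_m(\varphi_k)$, with and without their weights. In either direction, the three steps then need one multiply-add for each tuple $(i,n,l,m)$, $(i,j,l,m)$ and $(i,j,k,m)$. There are at most $2B^4$, $4B^4$ and $16B^4$ such tuples, respectively. Every stored array has at most three indices, each with at most $2B$ values.

To fill the tables, we use $\Phi_{m\pm1}(\varphi)=\ee^{\pm\ii\varphi}\Phi_m(\varphi)$ and the recurrences \citep[Eqs.~22.7.12 and 8.5.3]{AS}
\begin{align*}
(\nu+1)\,L^{(\alpha)}_{\nu+1}(t)&=(2\nu+\alpha+1-t)\,L^{(\alpha)}_\nu(t)-(\nu+\alpha)\,L^{(\alpha)}_{\nu-1}(t),&&\nu\ge0,\\
(l+1-m)\,P_{l+1,m}(t)&=(2l+1)\,t\,P_{lm}(t)-(l+m)\,P_{l-1,m}(t),&&l\ge m\ge0,
\end{align*}
with $L_{-1}^{(\alpha)}=P_{m-1,m}=0$ and $L_0^{(\alpha)}=1$. Negative $m$ are covered by symmetry. This costs $\mathcal O(1)$ per entry. The values $r_i^l$, $P_{mm}(\cos\vartheta_j)$ and the normalization constants are $\mathcal O(B^2)$ further numbers, each computable from its definition in $\mathcal O(B)$ operations.
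\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

The proof of \citet{PW} is the only earlier proof of the SGL sampling theorem that we know. It quotes the Driscoll-Healy theorem, which was proved by expanding the sampling measure in spherical harmonics and controlling aliasing through the product formula for these functions (see \citep[Sect.~2.2]{McEwen} for an account). Here, \eqref{eq:geometric} and Lemma~\ref{lem:polar} take the place of that theorem. The single identity \eqref{eq:squares} replaces the integral representation and case analysis of \citep[Lemma~3.2]{PW}.

A shorter route than theirs can also be assembled from the quadrature literature. Substituting $2\sin^2x=1-\cos2x$ in \eqref{eq:squares} gives
\[
b_j=\frac1B\Bigl(1-2\sum_{l=1}^{B-1}\frac{\cos(2l\vartheta_j)}{4l^2-1}\Bigr),
\]
which are the weights of the first rule of \citet{Fejer}. This rule is used for spherical transforms in \citep[Sect.~3.3]{HU}, for example. On that route one derives the cosine formula by Chebyshev interpolation, bounds it from below, and converts it to the sine formula of the theorem. Lemma~\ref{lem:polar} needs no conversion, since it reads exactness and positivity directly from the sine formula. Its two devices, expansion in sines and summation by parts, are standard. The former appears in \citep[Sect.~3.1]{HU} for the unshifted grid.

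The largest saving is in the transforms. In \citep[Sect.~3.3]{PW}, separation of variables alone gives $\mathcal O(B^6)$, because the two angles are kept together and each special function value is charged $\mathcal O(B)$ operations. The fast spherical transform and the Clenshaw algorithm then recover two powers of $B$. With three separate sums and $\mathcal O(B^3)$ tabulated values, neither is needed, and the order of storage is unchanged. For the polar step, \citet[Sect.~4]{W} already notes that stored Legendre matrices give the same order of complexity as the seminaive transform.

Our two angular steps together form a spherical Fourier transform, and our radial step is the discrete $R$ transform of Prestin and W\"ulker. The faster subroutines they discuss can therefore still be substituted. We do not reprove the $\mathcal O(B^3\log^2B)$ variant sketched in their discussion, and we make no claim about rounding errors or measured runtimes.

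Finally, the radial rule entered the derivation only through \eqref{eq:d1}, and $\rho_{nl}\rho_{n'l}$ is a polynomial of degree at most $2B-2$ in $t=r^2$. The proof of Lemma~\ref{lem:radial} applies equally to the $B$-point Gaussian rule $(t_i,w_i)$ for the weight $\frac12t^{1/2}\ee^{-t}$. Hence both theorems also hold with only $B$ radii $\sqrt{t_i}$ and with $w_i$ in place of $a_ir_i^2$. Up to scaling, these are the radii used by \citet{Bates} for a related basis.

\end{document}
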